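# Uniform approximation by sparsely wired expand-and-sparsify representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An expand-and-sparsify network feeds a unit vector $x\in\mathbb R^d$ to $m$ linear units and records which $k$ of them respond most strongly. With dense random wiring, linear functions of this code approximate any continuous function uniformly. In the circuits that motivate the model, however, each unit reads only a few coordinates. We ask how small this *fan-in* $s$ can be for uniform approximation on the whole sphere, when the wiring is fixed before the target is known and ties are broken arbitrarily.

If each unit has a fixed threshold, $s$ must equal $d$. We show that winner-take-all competition lowers the requirement to $O(\sqrt{d\log d})$, provided units may have offsets. The units are drawn independently from a specially designed distribution, and the error tends to zero as $m$ grows; we do not obtain a rate. The readouts stay bounded however many units are active, and for such readouts we show that fan-in $\Omega(\sqrt d)$ is necessary. For unrestricted readouts we prove the weaker bound $s>\log_2d-2$, which already rules out constant fan-in. The upper bound rests on a superposition theorem with a single inner function that is itself a sum of functions of $O(\log^2d)$ coordinates.

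## 1 Introduction

The mushroom body of the fly combines very sparse wiring with global competition. Its roughly 2000 Kenyon cells draw on about 50 input channels, and each cell samples only a handful of them [CRAA13]. One inhibitory neuron pools their activity and silences most of them [L+14]. No single Kenyon cell sees much of the stimulus, but the inhibition it receives depends on all of it.

Dasgupta and Tosh [DT20] studied an abstraction of this circuit. With an offset added to each unit, it has two stages.

1. *Expansion.* Unit $j$ computes $y_j(x)=\theta_j\cdot x+b_j$, for $j=1,\dots,m$.
2. *Sparsification.* Under $k$-winner-take-all ($k$-WTA), the code $z\in\{0,1\}^m$ marks the $k$ largest responses, with ties broken arbitrarily.

They proved that if the $\theta_j$ are uniform on the sphere and $b_j=0$, then linear functions of $z$ approximate any Lipschitz function in the uniform norm. Their argument needs every input to be close to some $\theta_j$, which fails when the rows are sparse. They left open what happens when each unit reads a constant number of coordinates.

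Later work has applied the dense model to density estimation [ST26] and has studied learned expansions experimentally [ARS26]. Sparse wiring has been analyzed through the dimension of the resulting code [L+17], and through random features without competition, where fan-in $s$ yields only sums of functions of $s$ coordinates [H19, H+21]. Maass [M00] showed that winner-take-all is a powerful operation when the fan-in is unrestricted.

This leaves two questions. (1) Can competition make up for the missing wires, even though it gives the units only one shared number? (2) If so, how many wires are still needed?

Our main result answers the first question. For fan-in $O(\sqrt{d\log d})$, there is a distribution over units with offsets, independent of the data and the target, whose $k$-WTA codes are uniformly universal (Theorem 9). With fixed thresholds or softmax normalization, even fan-in $d-1$ fails. The distribution is specially designed, and the theorem gives convergence without a rate.

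The main difficulty is that the sparse units must generate the shared number themselves. We construct a continuous signal $F$, a sum of functions of $O(\log^2d)$ coordinates, such that every continuous function has the exact form
$$f(x)=\sum_{|S|\le C\sqrt{d\log d}}g_S\big(x_S,F(x)\big)$$
(Theorem 7). We then make the WTA threshold track $F$.

For the second question we give two lower bounds, valid for every choice of weights, offsets, $m$ and $k$. If $d\ge2^{s+1}+s$, then for some simple target no readout has smaller uniform error than the zero function (Theorem 2). The guarantee of [DT20] therefore does not extend to constant fan-in. If the readout must also stay bounded when the number of active units changes, as ours does, then fan-in $\Omega(\sqrt d)$ is needed (Theorem 3). For such readouts this determines the fan-in up to a factor $O(\sqrt{\log d})$.

Section 7 contains the proofs.

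## 2 Preliminaries

The input space is $\mathcal X=S^{d-1}$, with $d\ge2$. A *network* is a list of units $(\theta_j,b_j)$ together with an integer $0<k<m$. It has *fan-in* $s$ if each $\theta_j$ has at most $s$ nonzero entries.

A *$k$-code* for $x$ is a vector $z\in\{0,1\}^m$ with $k$ ones such that $y_j(x)\ge y_l(x)$ whenever $z_j=1$ and $z_l=0$. For a readout $w\in\mathbb R^m$ and a continuous target $f$, define
$$\mathrm{err}(w,f)=\sup\{|w\cdot z-f(x)|:\ x\in\mathcal X,\ z\text{ a }k\text{-code for }x\},$$
$$\mathrm{range}(w)=\sup\{|w\cdot z|:\ x\in\mathcal X,\ 0\le k'\le m,\ z\text{ a }k'\text{-code for }x\}.$$
The range is the largest output that can occur if inhibition is too weak or too strong.

For almost every choice of offsets, the treatment of ties is immaterial. By Sard's theorem, the differences among any set of tied responses then form a submersion at the point of the tie. Every $k$-code for $x$ therefore occurs on open sets arbitrarily near $x$, and discarding a null set of inputs leaves the error unchanged.

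We call fan-in $s$ *universal* if for all $\epsilon,\lambda>0$ there is a network of fan-in $s$ in which every $\lambda$-Lipschitz $f:\mathcal X\to[-1,1]$ has a readout with error at most $\epsilon$. The network is chosen before the target.

A function has *order* $s$ if it is a sum of functions that each depend on at most $s$ coordinates. On $[0,1]^d$, this is equivalent to
$$g(x)=\sum_{|S|\le s}\ \sum_{T\subset S}(-1)^{|S\setminus T|}g(x_T,0),\tag{1}$$
where $(x_T,0)$ is $x$ with the coordinates outside $T$ set to zero. So order is preserved under limits, and a continuous function of order $s$ has continuous summands.

Fix $s+1$ disjoint blocks of coordinates. For $\xi\in\{\pm1\}^{s+1}$, let $x^\xi$ be $x$ with block $i$ multiplied by $\xi_i$. Any $s$ coordinates miss some block, so every $g$ of order $s$ satisfies
$$\sum_\xi\xi_1\cdots\xi_{s+1}\,g(x^\xi)=0.\tag{2}$$

For $S\subset\{1,\dots,d\}$, define the *soft parity*
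$$\pi_S(x)=\prod_{i\in S}\max\big(-1,\min(1,\sqrt d\,x_i)\big).$$
It is $d$-Lipschitz. By (2), no function of order $d-1$ has the sign of $\pi_{\{1,\dots,d\}}$ at every point of $\{\pm1/\sqrt d\}^d$. This is the argument of Minsky and Papert [MP69]. With fixed thresholds or softmax, a readout is a function of order $s$, possibly divided by a positive normalizer. Its error on this target is thus at least 1 unless $s=d$.

## 3 Lower bounds under winner-take-all sparsification

### 3.1 A continuous threshold

A WTA readout can have high order, because the cutoff for winning depends on the whole input. On a level set of that cutoff, however, it behaves like a function of order $s$.

**Lemma 1.** *Fix a network of fan-in $s$ and any $\zeta>0$. There is a continuous $\tau:\mathcal X\to\mathbb R$ with the following property. For each readout $w$ there is a function $G(x,t)$, of order $s$ in $x$ for each $t$, such that $|G|\le\mathrm{range}(w)$ and*
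$$|G(x,\tau(x))-f(x)|\le\mathrm{err}(w,f)+\lambda\zeta$$
*for all $x\in\mathcal X$ and all $\lambda$-Lipschitz $f$.*

### 3.2 Is constant fan-in enough?

To use (2), we need all the points $x^\xi$ to lie on one level set of $\tau$. A Borsuk–Ulam argument supplies such points when $d$ is large enough.

**Theorem 2.** *Suppose $d\ge2^{s+1}+s$. For every network of fan-in $s$, there is a set $S$ of $s+1$ coordinates such that $\mathrm{err}(w,\pi_S)\ge1$ for all $w\in\mathbb R^m$. In particular, a universal fan-in must exceed $\log_2d-2$.*

Widening the network does not help. For $d=50$, the theorem excludes fan-in 4 or less.

### 3.3 Readouts of bounded range

A bounded low-degree polynomial cannot be sensitive to many variables at one point. This gives a stronger bound when the range is controlled.

**Theorem 3.** *For every network of fan-in $s$, there is a point $x^*\in\mathcal X$ for which the following holds. Let $f(x)=\max(0,1-\sqrt d\,\|x-x^*\|)$. If some $w$ has $\mathrm{err}(w,f)\le1/4$ and $\mathrm{range}(w)\le R$, then*
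$$s\ge\sqrt{\frac{d-1}{24R+4}}.$$

## 4 An inhibitory signal of low order

We now design the signal that the threshold will track. This section works on the cube $[0,1]^d$. Set
$$\eta=\frac1{32(d+1)^2},\qquad L=64(d+1)^4,\qquad u=2\big(\lceil\log_2d\rceil+1\big)\Big\lceil6\ln\frac{4(d+1)}\eta\Big\rceil=O(\log^2d).$$

### 4.1 Decoders

A continuous signal $F(x)$ cannot identify $x$. We ask instead that each of the numbers $F(x),x_1,\dots,x_d$ propose a short list of guesses, and that one of the guesses be accurate.

A *rule* is a triple $(i,\phi,c)$, where $i\in\{0,\dots,d\}$, $\phi:\mathbb R\to[0,1]$ is continuous, and $c\in[0,1]^d$. Its *weight* at $(x,t)$ is $\phi(x_i)$, with the convention $x_0=t$. Given $F$ and $\rho>0$, the rule *serves* $x$ if its weight at $(x,F(x))$ exceeds $1/2$ and $\|x-c\|_\infty<\rho$.

A *$\rho$-decoder* for $F$ is a finite set of rules such that

- the total weight at every $(x,t)$ is at most $L$, and
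- every $x\in[0,1]^d$ is served by some rule.

The bound $L$ does not depend on $\rho$.

### 4.2 Paths that take few values

A sum of univariate staircases can encode the grid cell of $x$ as long as every coordinate lies on a flat step. Continuity forces ramps between the steps, and on the ramps the code is lost. We will build ramps on which either the coordinate itself proposes an accurate guess, or the signal lies in a set so small that the code survives.

Let $\Gamma=\{0,\dots,n\}^d$, and let $V$ be the space of real functions on $\Gamma$ of order $u$. The first step splits any element of $V$ into pieces of small support.

**Lemma 4.** *Let $p$ be a probability distribution on $\Gamma$. Every element of $V$ is a finite sum of functions $v\in V$, each having an exceptional point $e\in\Gamma$ such that*
$$p\{q\ne e:v(q)\ne0\}\le\eta.$$

A ramp will be a path in $V$ that moves along these pieces, with each piece subdivided again at the next scale. By choosing $p$ adaptively, we ensure that all but a few grid points are moved at only a small fraction of the scales.

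**Lemma 5.** *Fix $P\in V$ and an integer $J$ with $\eta J\ge1+\log_2|\Gamma|$. There is a constant $C$ such that for every integer $K\ge1$ there exist*

- *a piecewise linear path $\gamma:[0,1]\to V$ from $0$ to $P$,*
- *a set $E\subset\mathbb R$ with $|E|\le CK^{4\eta J}$, and*
- *a subdivision of $[0,1]$ into finitely many closed intervals, each carrying a list of at most $1/\eta$ points of $\Gamma$,*

*with the following properties.*

*(a) $\|\gamma(\sigma)-\sigma P\|_\infty\le C/K$ for all $\sigma$.*

*(b) If $\sigma$ lies in one of the intervals and $q$ is not on its list, then $\gamma(\sigma)(q)$ is within $CK^{-J}$ of $E$.*

Using these paths to interpolate between grid points gives the signal we need.

**Lemma 6.** *There is a continuous $F:[0,1]^d\to\mathbb R$ of order $u$ that has a $\rho$-decoder for every $\rho>0$.*

### 4.3 A superposition theorem

To use a decoder we must test its guesses. The statement that $c$ is near $x$ is an AND of $d$ conditions. Since the total weight is at most $L$, it is enough to compute this AND with error $1/(8L)$, and degree $O(\sqrt{d\log d})$ suffices for that.

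**Theorem 7.** *There is an absolute constant $C$ such that for each $d\ge2$ there is a continuous $F:[0,1]^d\to\mathbb R$, of order at most $C\log^2d$, with the following property. Every continuous $f:[0,1]^d\to[-1,1]$ can be written as*
$$f(x)=G(x,F(x)),$$
*where $G:[0,1]^d\times\mathbb R\to[-3,3]$ is continuous and has order at most $C\sqrt{d\log d}$ in $x$.*

## 5 A universal sparse expansion mapping

We realize Theorem 7 with three populations of units in a single WTA pool. Among the *counting units*, the number that fire is approximately an affine function of $F(x)$. The *pivot units* have constant, closely spaced responses and fill the remaining places among the $k$ winners, so that the threshold reflects this count. The *readout units* compare sparse linear functions of $x$ with the threshold, and are too few to disturb it.

**Lemma 8.** *There is an absolute constant $C_o$ for which the following holds. Let $s\ge C_o\sqrt{d\log d}$, and pick $\epsilon,\lambda>0$ and $0<\alpha<1$. There is a distribution $\nu$ of bounded support over units $(\theta,b)$ of fan-in $s$ with this property. If $m$ units are drawn independently from $\nu$, with $m\to\infty$ and $k/m\to\alpha$, then with probability tending to 1, every $\lambda$-Lipschitz $f:\mathcal X\to[-1,1]$ has a readout with error at most $\epsilon$ and range at most 4.*

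A mixture of these distributions works at all accuracies.

**Theorem 9.** *Let $s\ge C_o\sqrt{d\log d}$. There exist a distribution $\nu$ over units $(\theta,b)$ of fan-in $s$ and a sequence $k(m)=o(m)$, both depending only on $d$, for which the following holds. Pick any $\epsilon,\lambda>0$. Draw $m$ units independently from $\nu$ and use $k(m)$-winner-take-all. With probability tending to 1 as $m\to\infty$, every $\lambda$-Lipschitz $f:\mathcal X\to[-1,1]$ has a readout $w$ with*
$$\mathrm{err}(w,f)\le\epsilon\qquad\text{and}\qquad\mathrm{range}(w)\le4.$$

By Theorems 3 and 9, the least fan-in that is universal with offsets and with readouts of range at most 4 lies between $\sqrt{d-1}/10$ and $\lceil C_o\sqrt{d\log d}\,\rceil$.

## 6 Discussion

Dasgupta and Tosh found that individual thresholds adapt to manifolds better than winner-take-all does. For uniform approximation with sparse wiring, the comparison goes the other way: thresholds need fan-in $d$, while competition needs at most about its square root.

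Several problems remain. Without a bound on the range, we have not closed the gap between $\log d$ and $\sqrt{d\log d}$. Theorem 9 uses offsets and a designed distribution, and it supplies neither a useful bound on $m$ nor a learning rule. It does not cover Gaussian or binary sparse weights, and we do not propose it as a description of the fly. The lower bounds concern the worst input on the whole sphere, so they do not limit average error or accuracy on a restricted set of inputs.

Theorem 7 is a relative of Kolmogorov's superposition theorem [K57], which uses $2d+1$ inner functions of order one, and of its extensions to maps that lower dimension [S83]. Correcting a residual at successively finer scales is Kolmogorov's method, and the use of Baire category follows Kahane [K75]. We borrow two approximations of AND from complexity theory. Probabilistic polynomials [BRS91, T93] build the signal, and uniformly approximating polynomials [BCWZ99] build the readout. The construction of the signal also uses multiplicative weights [LW94], a variant of the Lovász extension [L83], and the injectivity of generic projections on sets of small dimension [M81]. The topological step in Theorem 2 is familiar from mass partition problems [FH88, R96], and the last step in Theorem 3 is the sensitivity bound of Nisan and Szegedy [NS94].

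## 7 Proofs

### 7.1 Proof of Lemma 1

For small $\beta>0$, let $\psi(a)=\min(1,\max(0,a/\beta))$, and define
$$\tau(x)=\max\Big\{t:\sum_j\psi(y_j(x)-t)\ge k\Big\},\qquad G(x,t)=\sum_jw_j\,\psi(y_j(x)-t).$$
As a function of $y$, $\tau$ is monotone and commutes with adding a constant to all entries. It is therefore 1-Lipschitz in $\|y\|_\infty$, and so continuous in $x$.

The function $G$ has order $s$ in $x$. It is the average of $\sum_jw_j1[y_j(x)>t']$ over $t'\in[t,t+\beta]$, so $|G|\le\mathrm{range}(w)$.

The vector with entries $\psi(y_j(x)-\tau(x))$ lies in $[0,1]^m$ and sums to $k$. It is thus a convex combination of binary vectors $z$ with $k$ ones, each agreeing with it wherever it equals 0 or 1. For each such $z$, the point $x$ belongs to
$$X_z(\beta)=\{x'\in\mathcal X:\ y_j(x')\ge y_l(x')-\beta\text{ whenever }z_j=1,\ z_l=0\}.$$
These compact sets decrease to $X_z(0)$ as $\beta\downarrow0$, and there are finitely many $z$. We can therefore choose $\beta$ so that, for every $z$, each point of $X_z(\beta)$ is within $\zeta$ of a point of $X_z(0)$. Each $z$ in the convex combination is then a $k$-code for an input within $\zeta$ of $x$. Hence $|w\cdot z-f(x)|\le\mathrm{err}(w,f)+\lambda\zeta$, and averaging completes the proof.

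### 7.2 Proof of Theorem 2

Let $r=s+1$. Choose disjoint blocks $B_1,\dots,B_r$ with $|B_i|=2^{i-1}+1$, which uses $2^{s+1}+s$ coordinates. Restrict to inputs with $\|x_{B_i}\|^2=|B_i|/d$ and all other coordinates equal to $1/\sqrt d$. This is a product of spheres inside $\mathcal X$.

Take $\tau$ from Lemma 1. For each nonempty $T\subset\{1,\dots,r\}$, put
$$\widehat\tau_T(x)=\sum_\xi\tau(x^\xi)\prod_{i\in T}\xi_i.$$
Negating block $i$ negates $\widehat\tau_T$ if $i\in T$ and preserves it otherwise. So $\widehat\tau_T$ is a section of the line bundle $\bigotimes_{i\in T}\ell_i$ over $\prod_i\mathbb{RP}^{2^{i-1}}$, where $\ell_i$ is the tautological bundle of factor $i$. The direct sum of these bundles has top Stiefel–Whitney class
$$\prod_{T\ne\emptyset}\ \sum_{i\in T}a_i\ \in\ \mathbb F_2[a_1,\dots,a_r]\big/\big(a_i^{2^{i-1}+1}:i\le r\big).$$
In lexicographic order with $a_r>\dots>a_1$, the leading monomial of this product is $\prod_Ta_{\max T}=\prod_ia_i^{2^{i-1}}$. It has coefficient 1 and is nonzero in the quotient. The class is therefore nonzero, so the $\widehat\tau_T$ have a common zero $x$. By Fourier inversion, $\tau(x^\xi)$ has the same value $t$ for all $\xi$.

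Each block contains a coordinate of $x$ of magnitude at least $1/\sqrt d$. Let $S$ contain one such coordinate from each block. Then $\pi_S(x^\xi)=\pm\xi_1\cdots\xi_r$, with a sign independent of $\xi$. The alternating sum (2) is $\pm2^r$ for $\pi_S$ and zero for $G(\cdot,t)$, so the two functions differ by at least 1 at some $x^\xi$. Thus $\mathrm{err}(w,\pi_S)\ge1-d\zeta$ for every $w$.

There are finitely many sets $S$, so one of them works for arbitrarily small $\zeta$.

### 7.3 Proof of Theorem 3

Apply Lemma 1 with $\zeta=1/(12\sqrt d)$. Group the coordinates into $\lfloor d/2\rfloor$ pairs, each restricted to a circle of radius $\sqrt{2/d}$, and set any leftover coordinate to $1/\sqrt d$. This defines a torus in $\mathcal X$.

Call a pair *movable* at $x$ if it can be replaced by a point at angular distance at least $\pi/4$ without changing $\tau$. Such a move has length at least $2\sin(\pi/8)\sqrt{2/d}>1/\sqrt d$.

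Fix all pairs but one. If the remaining pair is not movable, the intermediate value theorem shows that $\tau-\tau(x)$ has a constant strict sign on three quarters of its circle. For independent, identically distributed $U$ and $U'$, the event $\Pr(U'>U\mid U)\ge3/4$ has probability at most $1/4$, and the same holds with $U'<U$. So each pair is movable with probability at least $1/2$ at a uniformly random point of the torus. Some point $x^*$ therefore has $N\ge(d-1)/4$ movable pairs.

Fix a move for each of these pairs. For $v\in\{0,1\}^N$, let $x^v$ be the result of making the moves indicated by $v$. Then $v\mapsto G(x^v,\tau(x^*))$ is a polynomial of degree at most $s$, bounded by $R$. By Lemma 1, it is at least $2/3$ at $v=0$ and at most $1/3$ at each $v$ of weight one.

Averaging over permutations of $v$ gives a univariate polynomial $h$ of degree at most $s$, with $|h|\le R$ on $\{0,\dots,N\}$ and $h(0)-h(1)\ge1/3$. Let $D=\max_{[0,N]}|h'|\ge1/3$. Then $|h|\le R+D/2$ on $[0,N]$, and Markov's inequality for polynomials gives $D\le(2s^2/N)(R+D/2)$. Hence $s^2\ge N/(6R+1)$.

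### 7.4 Proof of Lemma 4

We first recall the standard probabilistic polynomial for AND [BRS91, T93]. A *box* is a product subset of $\Gamma$. We claim that the indicator of any box agrees with a function of order $u/2$ outside a set of $p$-mass at most $\eta'=\eta/(4(d+1))$.

Let $\chi_i(q)\in\{0,1\}$ indicate that $q_i$ violates the constraint of the box. For $j=0,\dots,\lceil\log_2d\rceil$, form $T_j$ by including each coordinate independently with probability $2^{-j}$, and consider
$$\prod_j\Big(1-\sum_{i\in T_j}\chi_i(q)\Big).$$
This equals 1 on the box. If $q$ has $h\ge1$ violations, take $j$ with $2^{j-1}<h\le2^j$. The $j$th factor vanishes with probability $h2^{-j}(1-2^{-j})^{h-1}>1/6$. A product of $\lceil6\ln(1/\eta')\rceil$ independent copies is thus wrong at each $q$ with probability at most $\eta'$. Averaging over $p$ proves the claim.

Now order $\Gamma$ lexicographically and cut it into consecutive intervals $B_1,\dots,B_N$, ending each one as soon as its mass reaches $\eta/2$ or the grid is exhausted. Without its last point, each $B_a$ has mass less than $\eta/2$.

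The initial segment $B_1\cup\dots\cup B_a$ is a disjoint union of at most $d+1$ boxes. Its indicator therefore agrees with a function $U_a$ of order $u/2$ outside a set of mass at most $\eta/4$. Take $U_0=0$ and $U_N=1$, and set $H_a=U_a-U_{a-1}$. Then $\sum_aH_a=1$ everywhere. Apart from the last point of $B_a$, the support of $H_a$ has mass at most $\eta$.

The space $V$ is spanned by indicators $I$ of boxes that constrain at most $u$ coordinates. Let $Q$ be the approximation to $I$ given by the claim. Then
$$I=(I-Q)+\sum_aQH_a.$$
Every term lies in $V$ and has the required support.

### 7.5 Proof of Lemma 5

**A tree of directions.** We build a finite tree of depth $J$, independent of $K$. Its nodes are labeled by elements of $V$, the root is $v_0=P$, and each internal node is the sum of its children.

Suppose a branch $v_0,v_1,\dots,v_j$ has been built, with exceptional points $e_1,\dots,e_j$. Let
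$$a_j(q)=\#\{1\le l\le j:\ v_l(q)\ne0,\ q\ne e_l\}.$$
Obtain the children of $v_j$ from Lemma 4, with $p(q)\propto2^{a_j(q)}$. Passing to any child multiplies $\sum_q2^{a_j(q)}$ by at most $1+\eta$. On every full branch, therefore,
$$a_J(q)\le\log_2|\Gamma|+2\eta J\qquad\text{for all }q.$$

The *list* of a full branch consists of the points that occur more than $\eta J$ times among $e_1,\dots,e_J$. It has at most $1/\eta$ members. For any $q$ not on the list,
$$\#\{0\le j\le J:v_j(q)\ne0\}\le1+\log_2|\Gamma|+2\eta J+\eta J\le4\eta J.\tag{3}$$

**The path.** For each node $v$, define a path $\gamma_v$ from $0$ to $v$ as follows. At a leaf, use the straight segment. At an internal node, concatenate the paths of the children, each scaled by $1/K$, to obtain a path with displacement $v/K$. Repeat this path $K$ times, spending time $1/K$ on each repetition.

By induction from the leaves, all the $\gamma_v$ are bounded independently of $K$. Let $\gamma$ be the path of the root. It equals $\sigma P$ at multiples $\sigma$ of $1/K$, and moves by $O(1/K)$ between them. This proves (a).

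Subdivide $[0,1]$ into the intervals on which a single leaf segment is traversed, and give each interval the list of its branch. On such an interval, unwinding the recursion gives
$$\gamma(\sigma)=\sum_{j=1}^JK^{-j}\big(\ell_jv_{j-1}+v_j^{<}\big)+K^{-J}\vartheta\,v_J.$$
Here $\ell_j\in\{0,\dots,K-1\}$ counts completed repetitions, $v_j^{<}$ is the sum of the siblings preceding $v_j$, and $\vartheta\in[0,1]$.

Evaluate this at a point $q$ not on the list. The last term is $O(K^{-J})$. By (3), the sum depends on at most $4\eta J$ of the integers $\ell_j$, so it takes at most $K^{4\eta J}$ values. Let $E$ collect these values over all branches and all such $q$. The number of branches and points does not depend on $K$, which proves (b) and the bound on $|E|$.

### 7.6 Proof of Lemma 6

By (1), the continuous functions of order $u$ form a Banach space under the uniform norm. Those having a $\rho$-decoder form an open set: the conditions for serving $x$ are strict and the cube is compact, so a decoder for $F$ also works for all nearby functions. By Baire's theorem, applied with $\rho=1,1/2,1/3,\dots$, it suffices to show that this set is dense.

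Fix a continuous $F_0$ of order $u$, and $\rho>0$ and $0<\epsilon<1$. Choose $n\ge2$ so that $6/n<\rho$ and $F_0$ varies by at most $\epsilon$ over $\ell_\infty$ distance $1/n$. Define elements of $V$ by
$$P_0(q)=F_0(q/n),\qquad P_i(q)=q_i/n\quad(1\le i\le d).$$
Apply Lemma 5 to each, with common $J$ and $K$, to get paths $\gamma_0,\dots,\gamma_d$. We will take $K$ large. Constants in $O(\cdot)$ may depend on everything chosen so far except $K$.

**Extending a path to the cube.** For $0\le\sigma<1$, let $[x]_\sigma=(\lfloor nx_i+\sigma\rfloor)_{i\le d}\in\Gamma$, so that $\|[x]_\sigma/n-x\|_\infty<1/n$. For each of our paths define
$$\widehat\gamma(x)=\int_0^1\gamma'(\sigma)\big([x]_\sigma\big)\,d\sigma.$$
This function has order $u$, because rounding acts on each coordinate separately. It is continuous, because $\gamma'$ is bounded and $[x]_\sigma\ne[x']_\sigma$ only on a set of $\sigma$ of measure at most $n\|x-x'\|_1$.

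As $\sigma$ varies, $[x]_\sigma$ changes only at the points $\sigma_i=1-\{nx_i\}$, where braces denote the fractional part. Splitting the integral at these points gives
$$\widehat\gamma(x)=\sum_{[a,b)}\Big(\gamma(b)\big([x]_a\big)-\gamma(a)\big([x]_a\big)\Big),\tag{4}$$
a sum over at most $d+1$ intervals with endpoints in $\{0,1,\sigma_1,\dots,\sigma_d\}$. By Lemma 5(a), $\widehat\gamma(x)$ is within $O(1/K)$ of an average of the values $P([x]_\sigma)$. For large $K$, then,
$$|\widehat\gamma_0(x)-F_0(x)|\le2\epsilon,\qquad|\widehat\gamma_i(x)-x_i|\le2/n\quad(1\le i\le d).\tag{5}$$

We will take
$$F=\widehat\gamma_0+\sum_{i=1}^d\beta_i\widehat\gamma_i$$
for suitable $\beta\in[0,\epsilon]^d$. By (5), any such $F$ is within $(2d+2)\epsilon$ of $F_0$.

**Rules that read a coordinate.** Take the common refinement of the $d+1$ subdivisions and merge their lists, so that each list has at most $(d+1)/\eta$ points. For each interval $I$ of this refinement and each $a\in\{0,\dots,n-1\}$, give the interval $I'=(a+1-I)/n$ the list of $I$. The intervals $I'$ subdivide $[0,1]$.

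Choose continuous $\phi_{I'}:\mathbb R\to[0,1]$, equal to 1 on $I'$, with at most two of them nonzero at any point. Include the rule $(i,\phi_{I'},q/n)$ for every $i\ge1$, every $I'$, and every $q$ on its list. These rules have total weight at most $2d(d+1)/\eta\le L-2$.

Let $Q$ be the set of inputs that they do not serve. If $x\in Q$ and $\sigma_i<1$, then no point $[x]_a$ is on the list of an interval containing $\sigma_i$. By Lemma 5(b), each of the at most $2d+2$ values of $\gamma$ in (4) is within $O(K^{-J})$ of $E\cup P(\Gamma)\cup\{0\}$. The last two sets account for the endpoints 1 and 0.

This holds for all $d+1$ paths, and $4\eta J(2d+2)(d+1)=J/4$. So $Q$ can be partitioned into $O(K^{J/4})$ classes, on each of which every $\widehat\gamma_i$ varies by $O(K^{-J})$.

**Rules that read the signal.** Pick a representative from each class. Call two classes *distant* if, for some $i\ge1$, the values of $\widehat\gamma_i$ at their representatives differ by at least $1/n$. For large $K$, (5) shows that points whose classes are equal or not distant are within $\ell_\infty$ distance $6/n<\rho$.

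Draw $\beta$ uniformly from $[0,\epsilon]^d$, and consider two distant classes. If they contain points whose $F$-values are within $K^{-J}$, then the $F$-values of their representatives are within $O(K^{-J})$. Given the other coefficients, this confines the relevant $\beta_i$ to an interval of length $O(K^{-J})$. There are $O(K^{J/2})$ pairs of classes, so the probability that this happens for any distant pair is $O(K^{-J/2})$. For large $K$ we can therefore fix $\beta$ so that
$$x,x'\in Q,\quad|F(x)-F(x')|\le K^{-J}\quad\Longrightarrow\quad\|x-x'\|_\infty<\rho.$$

Cover the range of $F$ by consecutive closed intervals $I$ of length $K^{-J}$, and choose functions $\phi_I$ for them as above. For each $I$ that meets $F(Q)$, pick one $c\in Q$ with $F(c)\in I$, and add the rule $(0,\phi_I,c)$. These rules serve all of $Q$ and add at most 2 to the total weight. We now have a $\rho$-decoder for $F$. Since $\epsilon$ was arbitrary, density follows.

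### 7.7 Proof of Theorem 7

Take $F$ from Lemma 6, let $I$ be its range, and set $\delta=1/(8L)$.

By [BCWZ99], there is a multilinear polynomial $A$ of degree $O(\sqrt{d\log(1/\delta)})=O(\sqrt{d\log d})$ that maps $\{0,1\}^d$ into $[0,1]$, is at least $1/2$ at $(1,\dots,1)$, and is at most $\delta$ at every other Boolean point. It is the acceptance probability of their small-error quantum algorithm, applied to AND.

Given $\rho$, let $\psi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[-\rho,\rho]$ and to 0 outside $(-2\rho,2\rho)$. Put
$$A_c(x)=A\big(\psi(x_1-c_1),\dots,\psi(x_d-c_d)\big).$$
By multilinearity, $0\le A_c\le1$. Moreover $A_c(x)\ge1/2$ when $\|x-c\|_\infty<\rho$, and $A_c(x)\le\delta$ when $\|x-c\|_\infty\ge2\rho$.

Let $a_j=(1-\delta)^j$. We construct continuous functions $G_j$ on $[0,1]^d\times I$, of order $\deg A+1$ in $x$, whose residuals $r_j(x,t)=f(x)-G_j(x,t)$ satisfy
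$$|r_j(x,F(x))|\le a_j,\qquad|r_j(x,t)|\le2-a_j.\tag{6}$$

Start with $G_0=0$. Given $G_j$, let $\bar r$ be $r_j$ clipped to $[-a_j,a_j]$. By uniform continuity, choose $\rho$ so that $|\bar r(x,t)-\bar r(c,t)|\le\delta a_j$ whenever $\|x-c\|_\infty<2\rho$. Take a $\rho$-decoder and set $G_{j+1}=G_j+\Delta$, where
$$\Delta(x,t)=\frac1L\sum_{(i,\phi,c)}\phi(x_i)\,A_c(x)\,\bar r(c,t),\qquad x_0=t.$$
This has order $\deg A+1$ in $x$, and $|\Delta|\le a_j$.

Let $\omega(x,t)\in[0,1]$ be the sum of $\phi(x_i)A_c(x)/L$ over the rules with $\|x-c\|_\infty<2\rho$. For these rules, replace $\bar r(c,t)$ by $\bar r(x,t)$, and drop all the other rules. Each term changes by at most $\phi(x_i)\delta a_j/L$. Since the total weight is at most $L$,
$$|r_{j+1}-(r_j-\omega\bar r)|\le\delta a_j.$$

At $t=F(x)$ we have $\bar r=r_j$. Some rule serves $x$, so $\omega\ge1/(4L)=2\delta$. Hence $|r_{j+1}|\le(1-2\delta)a_j+\delta a_j=a_{j+1}$.

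At any $t$, we have $|r_j-\omega\bar r|\le|r_j|$. Hence $|r_{j+1}|\le2-a_j+\delta a_j=2-a_{j+1}$. This establishes (6).

Since $\sum_ja_j<\infty$, the $G_j$ converge uniformly to a continuous $G$, which has order $\deg A+1$ by (1). By (6), $G(x,F(x))=f(x)$ and $|G|\le3$. Extend $G$ to all real $t$ by using the nearest point of $I$.

### 7.8 Proof of Lemma 8

Rescale Theorem 7 to the cube $[-1,1]^d\supset\mathcal X$, and choose $C_o$ so that both orders in that theorem are at most $s$. It suffices to obtain error $4\epsilon$ for $\epsilon<1/2$.

The class of targets has a finite $\epsilon$-net in the uniform norm. Extend each $f$ in the net continuously to the cube, with values in $[-1,1]$, and write $f(x)=G_f(x,F(x))$. After multiplying by a cutoff in $t$, we may assume that $G_f$ and its summands in (1) have compact support. Choose $0<\beta<1/4$ so that changing $t$ by at most $4\beta$ changes each $G_f$ by at most $\epsilon$.

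We describe each population by a finite measure on units, and normalize at the end. Two of the populations are scaled by a small constant $\kappa>0$.

**Counting units.** Approximate $F$ within $\beta$ by a polynomial $\widetilde F$ of order $s$. Every monomial is a linear combination of powers of linear forms in its own variables. So $\widetilde F$ is a finite sum of terms $g(\theta\cdot x)$, with $g$ a polynomial and $\theta$ having at most $s$ nonzero entries. For $B>\max_x|\theta\cdot x|$,
$$g(\theta\cdot x)=g(-B)+\int_{-B}^Bg'(a)\,1[\theta\cdot x>a]\,da.$$
Put mass $|g'(a)|\,da$ on the unit $(\theta,-a)$ where $g'(a)>0$, and on $(-\theta,a)$ where $g'(a)<0$. Summing over the terms gives a measure $\nu_1$ and a constant $c$ such that
$$\nu_1\{(\theta,b):\theta\cdot x+b>0\}=\widetilde F(x)+c.$$
The offsets have bounded density, so replacing the threshold 0 by $t$ changes this mass by $O(|t|)$, uniformly in $x$.

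**Pivot units.** Let $T=\|F\|_\infty+1$. Use the units $(0,\kappa b)$, with Lebesgue measure on $b\in[-T,T]$. For $|t|\le T$, the mass responding above $\kappa t$ is $T-t$.

**Readout units.** For a set $S$ of coordinates, consider the functions $h(\theta\cdot x-t)$, with $\theta$ supported on $S$ and $h\in C_c^1(\mathbb R)$. Their span is dense in $C_0([-1,1]^S\times\mathbb R)$. Indeed, the Fourier transform of a finite signed measure that annihilates them vanishes on every line $\mathbb R(\theta,-1)$. These lines have dense union, so the measure is zero.

Thus each $G_f$ is within $\epsilon$, for all $x$ and all real $t$, of a finite sum $\widetilde G_f$ of such functions with $|S|\le s$. Also,
$$h(\theta\cdot x-t)=\int h'(-b)\,1[\kappa\theta\cdot x+\kappa b>\kappa t]\,db.$$
Use the units $(\kappa\theta,\kappa b)$, where $\theta$ ranges over the finitely many directions needed and $b$ over a large enough bounded interval. Give them the uniform measure of total mass $\beta$.

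**Locating the threshold.** Let $N(x,t)$ be the total mass of the three populations responding above $\kappa t$. For small enough $\kappa$,
$$\big|N(x,t)-(c+T)-(F(x)-t)\big|\le3\beta\qquad\text{for }|t|\le T.\tag{7}$$
The three errors come from replacing $F$ by $\widetilde F$, from moving the threshold of the counting units, and from the readout units.

Add two further groups with $\theta=0$, whose offsets are uniform on intervals lying respectively above and below all other responses. Choose their masses so that the total mass is some large $M$ and the upper group has mass $\alpha M-c-T$. Dividing by $M$ gives $\nu$. By (7), the $\nu$-probability of responding above $\kappa t$ is at least $\alpha+\beta/M$ at $t=F(x)-4\beta$, and at most $\alpha-\beta/M$ at $t=F(x)+4\beta$.

Regard each sampled unit as labeled by its population. For each $f$ in the net there is a bounded function $W_f$, zero outside the readout population, such that
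$$\mathbb E_\nu\big[W_f\cdot1[y(x)>\kappa t]\big]=\widetilde G_f(x,t).$$
Let $w_j$ be $1/m$ times the value of $W_f$ at unit $j$.

**Sampling.** Halfspaces in $(\theta,b)$ have finite VC dimension, so the uniform law of large numbers applies to their indicators, and to these indicators multiplied by any of the finitely many $W_f$. Also, each set $\{y(x)=t\}$ has $\nu$-measure zero. With probability tending to 1, the following statements therefore hold uniformly in $x$ and $t$.

- The $k$th largest response lies within $4\kappa\beta$ of $\kappa F(x)$.
- $\sum_jw_j1[y_j(x)>\kappa t]=\widetilde G_f(x,t)+o(1)$ for every $f$ in the net.
- Only $o(m)$ units have $y_j(x)=\kappa t$.

Let $z$ be any $k'$-code for $x$ with $k'\ge1$, and let $\kappa t$ be the $k'$th largest response. Then $z$ differs from the indicator of $\{j:y_j(x)>\kappa t\}$ only on tied units. Since $|w_j|=O(1/m)$, we get $|w\cdot z-G_f(x,t)|\le2\epsilon$ for large $m$. In particular, $\mathrm{range}(w)\le3+2\epsilon\le4$.

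For $k'=k$ we also have $|t-F(x)|\le4\beta$, so $|w\cdot z-f(x)|\le3\epsilon$. Passing from the net to the whole class adds at most $\epsilon$.

### 7.9 Proof of Theorem 9

For $l\ge1$, let $\nu_l$ be given by Lemma 8 with $\epsilon=1/l$, $\lambda=l$ and $\alpha=1/2$. Adding one constant to all the offsets in $\nu_l$ does not change its codes. The supports are bounded, so we can arrange that every response of a unit from $\nu_{l+1}$ exceeds every response of a unit from $\nu_l$. Set $\nu=\sum_l2^{-l}\nu_l$.

Fix $l$ and take $k=\lfloor3\cdot2^{-l-1}m\rfloor$. Almost surely, the fraction of units drawn from $\nu_l$ tends to $2^{-l}$, and so does the fraction drawn from all later components together. The winners are thus eventually all the later units, along with a fraction tending to $1/2$ of the units from $\nu_l$.

Condition on the component of each unit, apply Lemma 8 to the units from $\nu_l$, and give all other units weight zero. Any code of the whole network restricts to a code of component $l$, so the bound on the range is preserved. Hence there is an $m_l$ such that for all $m\ge m_l$, with probability at least $1-1/l$, every $l$-Lipschitz target has a readout with error at most $1/l$ and range at most 4.

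Take the $m_l$ strictly increasing, and define $k(m)$ using the largest $l$ with $m_l\le m$. This $l$ tends to infinity with $m$, which gives both $k(m)=o(m)$ and the stated guarantee.

## References

[ARS26] A. Asghari, P. Ram, and K. Sinha. On learning expand-and-sparsify representations. arXiv:2610.26470, 2026.

[BCWZ99] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *Foundations of Computer Science*, 1999.

[BRS91] R. Beigel, N. Reingold, and D. Spielman. The perceptron strikes back. In *Structure in Complexity Theory*, 1991.

[CRAA13] S. Caron, V. Ruta, L. Abbott, and R. Axel. Random convergence of olfactory inputs in the Drosophila mushroom body. *Nature*, 497, 2013.

[DT20] S. Dasgupta and C. Tosh. Expressivity of expand-and-sparsify representations. arXiv:2006.03741, 2020.

[FH88] E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8, 1988.

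[H19] K. D. Harris. Additive function approximation in the brain. arXiv:1909.02603, 2019.

[H+21] A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran, and R. Ward. Generalization bounds for sparse random feature expansions. arXiv:2103.03191, 2021.

[K57] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 1957.

[K75] J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *Journal of Approximation Theory*, 13, 1975.

[L83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[L+14] A. Lin, A. Bygrave, A. de Calignon, T. Lee, and G. Miesenböck. Sparse, decorrelated odor coding in the mushroom body enhances learned odor discrimination. *Nature Neuroscience*, 17, 2014.

[L+17] A. Litwin-Kumar, K. D. Harris, R. Axel, H. Sompolinsky, and L. Abbott. Optimal degrees of synaptic connectivity. *Neuron*, 93, 2017.

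[LW94] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[M00] W. Maass. On the computational power of winner-take-all. *Neural Computation*, 12, 2000.

[M81] R. Mañé. On the dimension of the compact invariant sets of certain non-linear maps. In *Lecture Notes in Mathematics* 898. Springer, 1981.

[MP69] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[R96] E. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete and Computational Geometry*, 15, 1996.

[S83] Y. Sternfeld. Linear superpositions with mappings which lower dimension. *Transactions of the American Mathematical Society*, 277, 1983.

[ST26] K. Sinha and C. Tosh. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175, 2026.

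[T93] J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 113, 1993.
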